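# The Switching Speeds That Stabilize Parallel Fluid Queues with Monotone Routing and a Clearing Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider parallel fluid queues whose capacities switch according to a finite Markov chain and whose inflows follow a monotone, uniformly continuous routing policy. This note asks for which $\kappa>0$ the system is stable when all transition rates are multiplied by $\kappa$, or equivalently when the feedback gain is divided by $\kappa$. We answer this for systems with a clearing mode, in which every queue empties in finite time whatever the other queues hold. A subset of $(0,\infty)$ is the set of stabilizing speeds of some such system if and only if it is open and its boundary has finite Cantor–Bendixson rank. With $n$ servers the rank is at most $n-1$, and rank at least $n-2$ occurs with two modes. With two servers the set is empty or a half-line, whereas three servers and two modes already produce every finite union of open intervals. The realizing policies depend on the mode and are Hölder continuous.

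## 1 Introduction

Two roads can lose capacity for the same fraction of time, one through many short incidents and the other through a few long ones. An operator would like to know whether this difference can decide the stability of a routing policy. The same question arises for the policy's sensitivity to queue lengths, because rescaling time turns one parameter into the other.

Jin and Amin [1] introduced the piecewise-deterministic queueing (PDQ) model for such systems and gave a necessary condition and a sufficient condition for stability. Neither changes when all transition rates are multiplied by a constant. Accordingly, the conditions in their examples depend on whether a feedback gain is zero, but not on its size. Sufficient conditions were later extended to networks by Tang and Jin [2]. We ask how the true stability of a PDQ system can depend on this constant.

Dependence on the switching speed is known in other models. Benaïm et al. [3] exhibited it for planar linear systems. Lawley, Mattingly and Reed [4] obtained arbitrarily many transitions between stability and instability by letting the dimension grow, and Cappelletti, Howells and Xu [5] obtained arbitrarily many for reaction networks. In queueing, the effect of the environment's speed goes back to Ross [6], and its effect on the stability of schedulers is studied in [7]. These works provide examples or treat particular models. We know of no earlier description of all the sets of stabilizing speeds in a class of queueing systems.

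Section 2 presents the model. We assume throughout an irreducible mode process and a monotone, uniformly continuous policy. Section 3 treats systems with a clearing mode. Theorem 1 shows that the stabilizing speeds form an open set whose boundary has Cantor–Bendixson rank at most $n-1$. In particular, there are only countably many critical speeds. Theorem 2 shows that every open set with a boundary of finite rank occurs, with enough servers and modes. Propositions 1 and 2 treat two servers and two modes, respectively.

Our preliminary lemmas use established ideas: the contraction property of monotone routing [8], Loynes' construction [9], and the saturation of queues [10, 11]. The new steps are the induction behind Theorem 1 and the construction behind Theorem 2, in which nearly unstable queues measure the speed to any prescribed accuracy.

Section 4 gives two examples with policies that do not observe the mode. One is the logit example of [1], which turns out to have a finite critical gain for some parameters.

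## 2 Piecewise-Deterministic Queueing Systems at Varying Speed

A constant demand $A$ is shared among $n$ servers. The mode $I(t)$ is a Markov chain on a finite set $\mathcal I$, and server $k$ has saturation rate $u_k^i$ in mode $i$. A routing policy $\phi(i,q)\in\mathbb R_{\ge0}^n$ satisfies $|\phi(i,q)|=A$, where $|\cdot|$ is the 1-norm. With the *net inflow* $b_k(i,q)=\phi_k(i,q)-u_k^i$, the queues obey
$$
\dot Q=D(I,Q),\qquad D_k(i,q)=\begin{cases}b_k(i,q),&q_k>0,\\ \max\{b_k(i,q),0\},&q_k=0.\end{cases}\tag{1}
$$

**Assumption 1.** The mode process has generator $\kappa\Lambda$, where $\Lambda$ is irreducible, $|\mathcal I|\ge2$, and $\kappa>0$ is the *speed*.

**Assumption 2.** The policy is uniformly continuous in $q$. Each $\phi_k$ is non-increasing in $q_k$ and non-decreasing in $q_h$ for $h\ne k$.

Uniform continuity strengthens the continuity assumed in [1]. It holds for the mode-responsive, piecewise-affine and logit policies considered there.

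**Definition 1.** The system is *stable* at speed $\kappa$ if the law of $(I(t),Q(t))$ converges in total variation to the same probability measure $\mu_\kappa$ from every initial condition. The set of such speeds is the *stable set* $K$.

The process $(I(t/\kappa),\kappa Q(t/\kappa))$ is a PDQ system with generator $\Lambda$ and policy $\phi(i,q/\kappa)$. Thus $K$ also describes the stabilizing gains $1/\kappa$.

Boundaries and accumulation points are taken in $(0,\infty)$. For a closed set $\Gamma$, let $\Gamma^{(0)}=\Gamma$, and let $\Gamma^{(j+1)}$ be the set of accumulation points of $\Gamma^{(j)}$. The *Cantor–Bendixson rank* of $\Gamma$ is the least $r$ with $\Gamma^{(r)}=\emptyset$, if one exists. For example, a non-empty finite set has rank 1, and a convergent sequence of distinct points together with its limit has rank 2.

We also need subsystems, whose total inflow is not constant. A *monotone system* is given by (1) with a bounded, uniformly continuous $b$ such that $b_k$ is non-decreasing in $q_h$ for $h\neq k$ and $\sum_kb_k$ is non-increasing in $q$. Every PDQ system is monotone. The total drift
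$$
\Delta(i,q)=\sum_kD_k(i,q)=\sum_kb_k(i,q)+\sum_{k:q_k=0}(-b_k(i,q))_+
$$
of a monotone system is non-increasing in $q$. Solutions of (1) exist by Peano's argument applied to the reflection map.

**Definition 2.** Let $\rho:(0,\infty)\to(0,\infty)$ denote some non-decreasing function with $\int_0^1dx/\rho(x)<\infty$. A mode $i^*$ is

- *clearing* if $b_k(i^*,q)\le-\rho(q_k)$ for all $k$ and all $q$ with $q_k>0$;
- *draining* if $\Delta(i^*,q)\le-\rho(|q|)$ for all $q\ne0$.

For instance, a mode in which every saturation rate exceeds $A$ is clearing. A clearing mode is draining, with $\rho(x/n)$ in place of $\rho(x)$.

The *nominal mode* of [1], defined by $\phi_k(i^*,0)<u_k^{i^*}$ for all $k$, is also draining. In that mode every server discharges at least $\phi_k(i^*,0)$, and a non-empty server discharges more by a fixed amount.

In a draining mode the state reaches $q=0$, in a time bounded on bounded sets, and stays there. In particular $\Delta(i^*,0)=0$.

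## 3 Stabilizing Speeds of Feedback-Controlled PDQs

The main results are a necessary condition on the stable set (Theorem 1) and its converse (Theorem 2).

**Theorem 1.** *Suppose that a PDQ system with $n$ servers satisfies Assumptions 1 and 2 and has a clearing mode. Then $K$ is open and $\partial K$ has rank at most $n-1$.*

The proof uses three lemmas.

**Lemma 1.** *Let $\tilde Q$ be a trajectory of a monotone system $b$. Let $Q$ have the same mode path and the same rule at zero, with net inflows at most $b_k(I,Q)$. Then $\sum_k(Q_k-\tilde Q_k)_+$ is non-increasing. In particular, trajectories are unique, order-preserving and non-expansive in the 1-norm.*

*Proof.* Fix $i,q,\tilde q$, and let $G=\{k:q_k>\tilde q_k\}$ and $\hat q=\max(q,\tilde q)$. Omitting $i$,
$$
\sum_{G}b_k(q)\le\sum_Gb_k(\hat q)=\sum_kb_k(\hat q)-\sum_{G^c}b_k(\hat q)\le\sum_kb_k(\tilde q)-\sum_{G^c}b_k(\tilde q)\le\sum_GD_k(\tilde q).
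$$
Since $q_k>0$ on $G$, the derivative of $\sum_k(Q_k-\tilde Q_k)_+$ is non-positive almost everywhere. ∎

Following [9], let $I$ be stationary on the whole time axis, and let $Q^s$ start empty at time $s$. By Lemma 1, $Q^s(t)$ increases as $s\to-\infty$ to a stationary process $Z(t)\in[0,\infty]^n$, the *Loynes limit*. Since velocities are bounded, the set of infinite coordinates of $Z(t)$ does not depend on $t$. By ergodicity it is a deterministic set $S(\kappa)$.

If $Z$ is finite, it solves (1). Each $D_k(I,Z)$ then has mean zero, because its time integrals are bounded increments of a stationary process.

**Lemma 2.** *A monotone system with a draining mode $i^*$ is stable at $\kappa$ if and only if $Z$ is finite. Its stable set is open. On that set $\mu_\kappa$ has an atom at $(i^*,0)$, and $\int h\,d\mu_\kappa$ is real-analytic in $\kappa$ for every bounded measurable $h$.*

*Proof.* Stability implies that $Z$ is finite, since $Q^0(t)$ converges in law to $Z(0)$.

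Conversely, suppose that $Z$ is finite at $\kappa_0$. From any bounded set, a long sojourn in $i^*$ brings the system to $o=(i^*,0)$ within a fixed time, with probability bounded below. Hence $\Pr\{(I(0),Z(0))=o\}>0$.

Let $N(T)$ be the time that $(I,Q^0)$ spends at $o$ during $[0,T]$. Since $Q^0\le Z$, the ergodic theorem gives $\liminf N(T)/T>0$ almost surely. Moreover $|Q^0(T)|/T$ is bounded and tends to zero in probability. We can therefore fix $T$ such that
$$
\mathsf E\big[|Q^0(T)|-\rho(1)N(T)\,\big|\,I(0)=i\big]<-1\quad\text{for all }i.\tag{2}
$$
The left side involves a bounded functional of the mode path on $[0,T]$, so it is continuous in $\kappa$. Thus (2) holds for all $\kappa$ near $\kappa_0$.

Let $Q$ start from a point $q$ so large that $|Q|\ge1$ on $[0,T]$ for every mode path. Then $Q\ge Q^0$, so $\Delta(I,Q)\le\Delta(I,Q^0)$, with a gap of at least $\rho(1)$ whenever $(I,Q^0)=o$. Integrating,
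$$
|Q(T)|-|q|\le|Q^0(T)|-\rho(1)N(T).
$$
By (2), $|Q(jT)|$ has drift below $-1$ outside a bounded set. Its increments are bounded, so the time to reach that set has an exponential moment. By repeated trials, so does the time to reach $o$.

Define a cycle to start at $o$ and to end at the first visit to $o$ after a mode switch. Its length $\tau$ has an exponential moment. It also has a density, because it begins with an independent exponential holding time. A regenerative process whose cycle length has a density and finite mean converges in total variation, for any finite delay [12, Chapter VI]. Thus the system is stable near $\kappa_0$, and
$$
\int h\,d\mu_\kappa=\mathsf E_\kappa\!\int_0^\tau h(I,Q)\,dt\Big/\mathsf E_\kappa\tau .\tag{3}
$$

Let $J$ be the number of switches in a cycle, and let $V=-\int_0^\tau\Lambda_{I(t)I(t)}\,dt$. The law of a cycle at speed $\kappa$ has density $(\kappa/\kappa_0)^Je^{-(\kappa-\kappa_0)V}$ with respect to its law at $\kappa_0$. By uniformization, $J$ is at most the count of a Poisson process at the stopping time $\tau$. The exponential martingale of that process and the Cauchy–Schwarz inequality show that $\tau+J$ has an exponential moment. Hence both expectations in (3) extend holomorphically to a neighborhood of $\kappa_0$. ∎

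Now consider a PDQ system and a non-empty set $S$ of servers. To *saturate* $S$, let $q_h\to\infty$ for all $h\in S$. For $k\notin S$, the net inflow $b_k$ increases to a limit $b_k^S$ with the same modulus of continuity. These limits define a monotone system on $S^c$, in which a clearing mode remains clearing. Let $Z^S$ be its Loynes limit, completed by $Z^S_h=\infty$ for $h\in S$. Lemma 1 gives $Z\le Z^S$.

Extend $\Delta$ to $[0,\infty]^n$ by $\Delta(i,q)=\inf\{\Delta(i,q'):q'\le q,\ q'\text{ finite}\}$. The extension is non-increasing and continuous along increasing sequences. Put
$$
d_S(\kappa)=\mathsf E\,\Delta(I(0),Z^S(0)).
$$
When $S$ contains all servers, $d_S$ is the demand minus the total mean capacity, and does not depend on $\kappa$.

**Lemma 3.** *Suppose that the PDQ system has a draining mode.*

*(a) If $\kappa\in K$, then $d_S(\kappa)<0$ for every non-empty $S$.*

*(b) If $\kappa\notin K$ and $S=S(\kappa)$, then $Z^S=Z$ and $d_S(\kappa)\ge0$.*

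*Proof.* (a) We have $\Delta(I,Z^S)\le\Delta(I,Z)$, and the right side has mean zero. On the event $(I,Z)=(i^*,0)$, which has positive probability, the right side is zero and the left side is at most $-\rho(1)$.

(b) For $k\notin S$, uniform continuity and monotonicity give $b_k(I,Q^s)\to b_k^S(I,Z_{S^c})$ as $s\to-\infty$. By continuity of the reflection map, $Z_{S^c}$ is a trajectory of the saturated system. Hence $Z^S\le Z$, and equality follows. Finally,
$$
0\le\frac{\mathsf E|Q^0(t)|}t=\frac1t\int_0^t\mathsf E\,\Delta(I(0),Q^{-s}(0))\,ds\longrightarrow d_S(\kappa).\qquad∎
$$

*Proof of Theorem 1.* Lemma 2 shows that $K$ is open. Let $\kappa_0\in\partial K$ and $S=S(\kappa_0)$. Then $S$ is non-empty. It does not contain all servers, since otherwise Lemma 3 would give $K=\emptyset$.

By Lemma 3(b), the system with $S$ saturated has a finite Loynes limit at $\kappa_0$. It has a clearing mode. By Lemma 2, it is stable on an interval around $\kappa_0$, and $d_S$ is analytic there. On this interval $Z\le Z^S$ gives $S(\kappa)\subseteq S$.

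By Lemma 3, $d_S$ is negative on $K$. It vanishes at every $\kappa\in\partial K$ in the interval with $S(\kappa)=S$, being non-negative there and a limit of negative values. Since $K$ meets the interval, the zeros of $d_S$ are isolated. Therefore every other point of $\partial K$ close enough to $\kappa_0$ has $S(\kappa)\subsetneq S(\kappa_0)$.

By induction, $|S(\kappa)|\ge j+1$ on $(\partial K)^{(j)}$. Since $|S(\kappa)|\le n-1$ on $\partial K$, the set $(\partial K)^{(n-1)}$ is empty. ∎

Thus critical speeds can accumulate only at a speed where more queues diverge. The next result shows that no other restriction applies.

**Theorem 2.** *Let $K\subseteq(0,\infty)$ be open, and suppose that $\partial K$ has finite rank. Then $K$ is the stable set of a PDQ system that satisfies Assumptions 1 and 2 and has a clearing mode.*

We assemble the system from parts. A *module* is a monotone system with a clearing mode and two further properties:

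- $b_k\ge0$ whenever $q_k=0$, so that $D=b$;
- the mode has a coordinate $\sigma\in\{-1,1\}$ that flips at rate $\kappa$ and equals $-1$ in the clearing mode.

The *overflow* $O=-\sum_kb_k$ of a module is non-decreasing in $q$. It has mean zero at every stabilizing speed. An *observable* is a bounded, uniformly continuous function $\chi(i,q)$ such that, for some $C$,
$$
|\chi(i,q')-\chi(i,q)|\le C\big(O(i,q')-O(i,q)\big)\qquad\text{whenever }q\le q'.\tag{4}
$$
Lipschitz functions of finitely many observables, including sums and products, are observables. A *mean* is a function $\kappa\mapsto\int\chi\,d\mu_\kappa$ on the module's stable set. Means are bounded, and analytic by Lemma 2.

Two modules can be run side by side with independent mode processes. The result is a module whose stable set is the intersection of theirs and whose invariant law is the product. Hence *sums and products of means are means*, on the intersection of their domains.

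A module becomes a PDQ system with the same stable set when one server is added. Choose $u_k^i\ge\sup|b|$, set $\phi_k=u_k^i+b_k$, and choose $A\ge\sup\sum_k\phi_k$. Send the remaining demand to a last server whose saturation rates exceed $A$ and differ between modes. Its inflow is non-decreasing in $q$ because $O$ is, and its queue empties in finite time. Assumption 2 holds, and the clearing mode remains clearing.

Write $\zeta(x)=\min\{\sqrt x,1\}$. The following lemma adds a queue that tests the sign of a mean and also measures it.

**Lemma 4.** *Let $f$ be a mean of a module with stable set $U$.*

*(a) One queue can be added, without changing the modes, so that the new module has stable set $U'=\{\kappa\in U:f(\kappa)<0\}$ and retains all previous observables.*

*(b) Suppose that $\{f\le-\eta\}$ is compact for every $\eta>0$, and let $\varepsilon:U'\to(0,\infty)$ be continuous. The new module can be chosen to have an observable $Y$ with $\mathsf E_\kappa|Y-f(\kappa)|\le\varepsilon(\kappa)$ on $U'$.*

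*Proof.* Let $f$ be the mean of $\chi$, with $C$ as in (4). For small $\alpha>0$, the function $\psi=\alpha(CO+\chi)$ satisfies $|\psi|\le1/4$, and both $\psi$ and $O/2-\psi$ are non-decreasing in $q$. Its mean is $\alpha f$. After rescaling $f$ and $\varepsilon$, we may assume that its mean is $f$.

Let $c:[0,\infty)\to[-1/4,0]$ be Lipschitz, non-decreasing, constant on $[0,1]$, and tending to zero. Add a queue $W$, with content $w$ and net inflow
$$
b_{\rm new}=\begin{cases}a,&\sigma=1,\\ a\,\zeta(w),&\sigma=-1,\end{cases}\qquad a=\sigma+\psi(i,q)-c(w).
$$
Here $a>0$ when $\sigma=1$, and $a\le-1/2$ when $\sigma=-1$. When $q$ increases, the new overflow increases by at least half as much as $O$. When $w$ increases, it increases by at least as much as $c(w)$. Thus the result is a module, and $c(w)$ and all previous observables satisfy (4).

*Part (a).* We have $b_{\rm new}\ge a$, strictly at the empty state in the clearing mode. If the new module is stable, then $\kappa\in U$, and taking stationary means gives
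$$
f(\kappa)<\mathsf E_\kappa c(W)\le0.\tag{5}
$$
Conversely, let $\kappa\in U$ and $f(\kappa)<\ell<0$. With $\psi$ evaluated along the stationary original module, set
$$
M_\ell=\sup_{s\ge0}\int_{-s}^0(\sigma+\psi-\ell)\,dt .
$$
This is finite by the ergodic theorem. If $y\ge1$ and $c\ge\ell$ on $[y,\infty)$, then $\dot W\le\sigma+\psi-\ell$ whenever $W>y$. The Loynes limit therefore satisfies
$$
W(0)\le y+M_\ell,\tag{6}
$$
and Lemma 2 gives stability.

*Part (b).* Choose levels $-1/4=\ell_0<\ell_1<\cdots\uparrow0$ such that
$$
\ell_{j-1}\le f(\kappa)<\ell_j\quad\Longrightarrow\quad\ell_{j+1}-f(\kappa)\le\varepsilon(\kappa)/4 .
$$
This is possible because $\varepsilon$ is bounded below on each compact set $\{f\le-\eta\}$. Let $c$ equal $\ell_j$ on successive intervals of lengths $L_j\ge1$, joined linearly over unit intervals.

The variable $M_\ell$ is the stationary content of an added queue with net inflow $\sigma+\psi-\ell$. Adding that queue also gives a monotone system with a clearing mode. By Lemma 2, $\Pr_\kappa\{M_\ell>L\}$ is continuous on $\{f<\ell\}$. It decreases to zero as $L\to\infty$, uniformly on compact sets by Dini's theorem. Choose $L_{j+1}$ so that
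$$
\Pr\nolimits_\kappa\{M_{\ell_{j+1}}>L_{j+1}\}\le\varepsilon(\kappa)/4\quad\text{on }\{f\le\ell_j\}.
$$
If $\ell_{j-1}\le f(\kappa)<\ell_j$, then (6) shows that $c(W)\le\ell_{j+1}$ outside this event. Hence $\mathsf E_\kappa(c(W)-f)_+\le\varepsilon/2$. By (5), $\mathsf E_\kappa|c(W)-f|\le2\,\mathsf E_\kappa(c(W)-f)_+\le\varepsilon$. Take $Y=c(W)$. ∎

*Proof of Theorem 2.* Call an open set $U$ *reachable* if some module with stable set $U$ has a mean $g<0$ such that $\{g\le-\eta\}$ is compact for every $\eta>0$. We show that $(0,\infty)\setminus\partial K$ is reachable and then select the components that form $K$.

*Step 1: the half-line is reachable.* The *base module* has mode $\sigma$ and one queue $X$. Its net inflow is $-\zeta(x)$ when $\sigma=-1$ and $1/2$ when $\sigma=1$. The mean drift above level 1 is negative, so it is stable at all speeds. For every Lipschitz $h$, the function $h(\zeta(x))\mathbb 1_{\{\sigma=-1\}}$ is an observable.

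Let $\pi_\pm$ be the restrictions of $\mu_\kappa$ to the two modes. Testing invariance against smooth functions shows that they have densities on $(0,\infty)$, that the fluxes $\pi_+/2$ and $\zeta\pi_-$ have a common value $\Phi$, and that
$$
\Phi'=\kappa(\pi_--\pi_+)=\kappa(1/\zeta-2)\Phi,\qquad\kappa\pi_-(\{0\})=\Phi(0+).
$$
Thus $\Phi/\Phi(0+)$ equals $e^{2\kappa(\sqrt x-x)}$ on $(0,1)$ and $e^{-\kappa(x-1)}$ on $(1,\infty)$. Given $\sigma=-1$, the law of $z=\zeta(X)$ on $[0,1]$ is therefore proportional to
$$
\delta_0+\delta_1+2\kappa e^{2\kappa v}\,dz,\qquad v=z(1-z).\tag{7}
$$
The likelihood ratio of a higher speed to a lower one is strictly increasing in $v$. Hence the mean $m(\kappa)=1+\mathsf E_\kappa[v\mid\sigma=-1]$ is strictly increasing. Its limits at $0$ and $\infty$ are $1$ and $5/4$. The mean $g=(m-1)(m-5/4)$ shows that $(0,\infty)$ is reachable.

*Step 2: measuring the speed.* Let $U$ be reachable by means of $g$, and put $\gamma=(g,gm)$. This map is injective, since the ratio of its coordinates is $m$. Preimages of compact subsets of the open negative quadrant are compact. Consequently,
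$$
\operatorname{dist}(\gamma(\kappa),\gamma(G))>0\quad\text{if $G$ is closed in $U$ and }\kappa\in U\setminus G.\tag{8}
$$
Apply Lemma 4(b) to $g$ and to $gm$, and run the two modules side by side. For any continuous $\varepsilon>0$, this gives a module with stable set $U$ and a pair $Y$ of observables such that
$$
\mathsf E_\kappa|Y-\gamma(\kappa)|\le\varepsilon(\kappa)\quad\text{on }U.\tag{9}
$$

*Step 3: interpolation.* Let $\Pi$ be discrete and closed in $U$, and let $\Pi_0\subseteq\Pi$. We claim that some module with stable set $U$ has a mean that vanishes on $\Pi_0$ and nowhere on $\Pi\setminus\Pi_0$.

By (8), there are radii $r_p\in(0,1]$, $p\in\Pi$, such that the open balls with centers $\gamma(p)$ and these radii are disjoint. For $a\in\ell^\infty(\Pi)$, the function
$$
\omega_a(y)=\sum_{p\in\Pi}a_p\big(r_p-|y-\gamma(p)|\big)_+
$$
is bounded and has Lipschitz constant at most $\|a\|_\infty$. Choose $\varepsilon$ in (9) with $\varepsilon(p)\le r_p/2$ on $\Pi$. Then
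$$
\big|r_p^{-1}\mathsf E_p\,\omega_a(Y)-a_p\big|\le\|a\|_\infty/2 .
$$
The linear map $a\mapsto(r_p^{-1}\mathsf E_p\,\omega_a(Y))_{p\in\Pi}$ is thus within $1/2$ of the identity on $\ell^\infty(\Pi)$, so it is invertible. Choose $a$ whose image is the indicator of $\Pi\setminus\Pi_0$. The mean of $\omega_a(Y)$ proves the claim.

*Step 4: removing a discrete set.* Let $\Gamma$ be discrete and closed in a reachable set $U$. We show that $U\setminus\Gamma$ is reachable.

Step 3 gives a mean $F_1$ that vanishes on $\Gamma$ and is non-zero at one chosen point of each component of $U$. By analyticity, its zero set is discrete and closed in $U$. Apply Step 3 to that zero set, with $\Pi_0=\Gamma$, to obtain a mean $F_2$. Then
$$
\tilde g=g\,(F_1^2+F_2^2)
$$
is a non-positive mean on $U$ that vanishes exactly on $\Gamma$. The sets $\{\tilde g\le-\eta\}$ are compact because $F_1$ and $F_2$ are bounded. Lemma 4(a), applied to $\tilde g$, proves the assertion.

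*Step 5: selecting components.* Let $\partial K$ have rank $r$, and put $U_j=(0,\infty)\setminus(\partial K)^{(j)}$. Then $U_r=(0,\infty)$, and $U_j$ is obtained from $U_{j+1}$ by removing a discrete, relatively closed set. Steps 1 and 4 show that $U=U_0$ is reachable.

Both $K$ and $U\setminus K$ are closed in $U$. With $\operatorname{dist}(y,\emptyset)=\infty$, put
$$
\omega(y)=\min\{1,\operatorname{dist}(y,\gamma(K))\}-\min\{1,\operatorname{dist}(y,\gamma(U\setminus K))\}.
$$
This function is 2-Lipschitz. By (8), $\omega\circ\gamma$ is negative on $K$ and positive on $U\setminus K$. Take $\varepsilon=|\omega\circ\gamma|/3$ in (9). The mean of $\omega(Y)$ then has the sign of $\omega\circ\gamma$ throughout $U$. Lemma 4(a) gives a module with stable set $K$, and we add the last server. ∎

The policy just constructed depends on the mode and is Hölder continuous with exponent $1/2$. The numbers of servers and modes grow with the rank. We next consider what is possible when one of these numbers is two.

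**Proposition 1.** *Suppose that a PDQ system with two servers satisfies Assumptions 1 and 2 and has a draining mode, for example a nominal or a clearing mode. Then $K=(\kappa^*,\infty)$ for some $\kappa^*\in[0,\infty]$.*

*Proof.* The set $K$ is open by Lemma 2. Suppose that $\kappa\in K$ and $\kappa<\kappa'\notin K$, and let $S=S(\kappa')$. Lemma 3 gives $d_S(\kappa)<0\le d_S(\kappa')$. Thus $S$ is a single server, say $S=\{2\}$.

With server 2 saturated, $\kappa Q_1(t/\kappa)$ is driven by a chain with generator $\Lambda$ and has net inflow $b_1^S(i,x/\kappa)$. This is non-decreasing in $\kappa$, so the rescaled Loynes limit is non-decreasing in $\kappa$ by Lemma 1. Also,
$$
\Delta(i,(x,\infty))=A-u_1^i-u_2^i+(-b_1^S(i,0))_+\mathbb 1_{\{x=0\}} .
$$
Hence $d_S$ is non-increasing, a contradiction. ∎

For these two-server systems, faster switching or a lower positive gain never destroys stability. One more server removes this property.

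**Proposition 2.** *Consider two-mode PDQ systems that satisfy Assumptions 1 and 2 and have a clearing mode.*

*(a) Every open set with finite boundary is the stable set of such a system with three servers.*

*(b) For every $n\ge3$, there is such a system with $n$ servers for which $\partial K$ has rank at least $n-2$.*

*Proof.* (a) Choose a real polynomial $P$ with $K=\{\kappa>0:P(\kappa)<0\}$. Let $\nu_0\ge0$ be smooth, non-zero and compactly supported in $(0,1/4)$. Put
$$
\nu=P\big(-\tfrac12\tfrac{d}{dv}\big)\nu_0,\qquad h(z)=|1-2z|\,\nu(z(1-z)).
$$
The function $h$ is Lipschitz and vanishes at $0$ and $1$. By (7), the corresponding mean of the base module is a positive function of $\kappa$ times
$$
\int\nu(v)e^{2\kappa v}dv=P(\kappa)\int\nu_0(v)e^{2\kappa v}dv .
$$
Apply Lemma 4(a) and add the last server.

(b) Start from a mean $f_1$ of the base module with $\{f_1<0\}=(1,2)$, as in (a). Suppose that $f_j$ is a mean for which the sets $\{f_j\le-\eta\}$ are compact. Use Lemma 4(b) to add a queue, giving a module with stable set $U_j=\{f_j<0\}$ and $\mathsf E_\kappa|Y-f_j|\le|f_j|/4$.

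Let $f_{j+1}$ be the mean of $\omega(Y)$, where $\omega(y)=y\cos\log|y|$ and $\omega(0)=0$. Since $\omega$ is $\sqrt2$-Lipschitz,
$$
|f_{j+1}-f_j\cos\log|f_j||\le|f_j|/2\quad\text{on }U_j .
$$
In particular the sets $\{f_{j+1}\le-\eta\}$ are compact, so the construction can be repeated.

At an endpoint of a component of $U_j$, the function $f_j$ tends to zero. Hence $f_{j+1}$ changes sign infinitely often as that endpoint is approached, and endpoints of components of $U_{j+1}$ accumulate there. After adding $n-2$ queues and the last server, we have $K=U_{n-2}$ and $1\in(\partial K)^{(n-3)}$. ∎

The largest rank with $n\ge3$ servers is therefore $n-2$ or $n-1$, and we have not determined which. We also do not know whether the rank bound of Theorem 1 holds with only a nominal mode, since saturation need not preserve that condition.

## 4 Illustrative examples

Both examples have two modes with $\Lambda_{12}=\Lambda_{21}=1$, and mode 1 is nominal. In each, the policy depends only on $q_1$, and the first queue is bounded in the stationary regime. By Lemma 2, the system is stable if all other queues have negative mean net inflow. It is unstable if one of these means is positive.

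### 4.1 A critical gain for logit routing

Take the two-server example of [1], with $A=1$, $u^1=(1.2,0.7)$, $u^2=(0.2,0.7)$ and $\kappa=1$. Use the logit policy with $\beta_1=\beta>0$ and $\beta_2=0$:
$$
\phi_1(q)=\frac{\theta e^{-\beta q_1}}{\theta e^{-\beta q_1}+1-\theta},\qquad0.3<\theta<0.4 .
$$
By Proposition 1 and the equivalence of speed and gain, the system is stable exactly for $\beta$ in an interval $(0,\beta^*)$. The mean net inflow of queue 2 is $0.3-\mathsf E\phi_1(Q_1)$.

The first queue is dominated by the stable queue with constant inflow $\theta$. Hence $\mathsf E\phi_1(Q_1)\to\theta>0.3$ as $\beta\to0$, and $\beta^*>0$.

As $\beta\to\infty$, the stationary first queue is $O(1/\beta)$, since it cannot pass the level where $\phi_1=0.2$. In mode 1 it drains at rate at least $0.8$, so it is non-empty in that mode with probability $O(1/\beta)$. Equating mean inflow with mean discharge gives
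$$
\mathsf E\phi_1(Q_1)\le0.1+\theta/2+O(1/\beta).
$$
This is eventually below $0.3$, so $\beta^*<\infty$.

Thus a sufficiently strong response to the queue destabilizes this system. The row $\beta_1>0$, $\beta_2=0$ of Table 2 in the arXiv version of [1] lists $0.3<\theta<0.7$, in our notation, as sufficient for stability. That entry needs correction. Proposition 1 of [1] is unaffected, as it requires $\theta>0.4$ here.

### 4.2 A window of stability with two detours

Let $A=2$, and let traffic diverted from the first road use the second road before the third:
$$
\phi_1=(2-q_1)_+,\qquad\phi_2=\min\{q_1,1\},\qquad\phi_3=\min\{(q_1-1)_+,1\}.
$$
Take $u^1=(2.01,\tfrac{13}{16},\tfrac14)$ and $u^2=(0,\tfrac{13}{16},\tfrac14)$.

If $2.01$ is replaced by $2$, the stationary law of $Q_1/2$ is $\mathrm{Beta}(\kappa,\kappa)$ [13, Example 4.6]. The mean inflows to servers 2 and 3 are then $1-e(\kappa)$ and $e(\kappa)$, where
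$$
e(\kappa)=\frac{\Gamma(\kappa+1/2)}{2\sqrt\pi\,\Gamma(\kappa+1)} .
$$
Both are below capacity exactly when $3/16<e(\kappa)<1/4$.

Restoring $2.01$ changes these means by at most $0.01$. Indeed, the difference $\delta\ge0$ between the two versions of $Q_1$ satisfies $\dot\delta\le0.01-\delta$. Since
$$
e(1/2)=1/\pi,\qquad e(3/2)=2/(3\pi),\qquad e(3)=5/32,
$$
the system is unstable at $\kappa=1/2$, stable at $\kappa=3/2$, and unstable at $\kappa=3$. Long incidents overload the second detour, while short ones concentrate the diverted traffic on the first.

## References

[1] L. Jin and S. Amin, "Stability of fluid queueing systems with parallel servers and stochastic capacities," *IEEE Trans. Automat. Control*, 2018. arXiv:1604.02008.

[2] Y. Tang and L. Jin, "Analysis and control of dynamic flow networks subject to stochastic cyber-physical disruptions," arXiv:2004.00159.

[3] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, "On the stability of planar randomly switched systems," *Ann. Appl. Probab.*, 2014. arXiv:1204.1921.

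[4] S. D. Lawley, J. C. Mattingly, and M. C. Reed, "Sensitivity to switching rates in stochastically switched ODEs," *Commun. Math. Sci.*, 2014. arXiv:1310.2525.

[5] D. Cappelletti, A. Howells, and C. Xu, "Stability of randomly switching stochastic reaction networks with asymptotically linear transition rates," arXiv:2507.09421.

[6] S. M. Ross, "Average delay in queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, 1978.

[7] N. Soprano-Loto, U. Ayesta, M. Jonckheere, and I. M. Verloop, "Decision-epoch matters: Unveiling its impact on the stability of scheduling with randomly varying connectivity," arXiv:2403.18686.

[8] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Trans. Control Netw. Syst.*, 2015. arXiv:1308.1993.

[9] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

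[10] F. Baccelli and S. Foss, "On the saturation rule for the stability of queues," *J. Appl. Probab.*, 1995.

[11] S. Borst, M. Jonckheere, and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," *Discrete Event Dyn. Syst.*, 2008. arXiv:1001.1560.

[12] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[13] F. Malrieu, "Some simple but challenging Markov processes," arXiv:1412.7516.
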